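# WHEN DO LIPSCHITZ MINIMIZERS OF THE DISINTEGRATION LOSS CONVERGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee proposed to learn the conditional distribution of $X$ given $\phi(X)=y$ by minimizing a Wasserstein loss over regular kernels. We ask whether the minimizers over $L$-Lipschitz kernels converge to it as $L\to\infty$. For a Lipschitz map $\phi$ on a bounded complete separable space, they do for every prior, provided that the observation space has finite separation modulus, as finite-dimensional normed spaces do. The same holds for minimizers up to a constant factor, and for these the condition is also necessary among compact connected observation spaces. In every infinite-dimensional Banach space we construct a compact model with Hölder disintegration in which all such minimizers become certain about a fair coin that is independent of the observation. Along a subsequence, this can already happen for real-valued $\phi$ with any prescribed modulus of continuity weaker than Lipschitz.

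## 1. INTRODUCTION

Let $X$ be a random element of a bounded complete separable metric space $\mathcal X$, with law $P$. Suppose that we observe $Y=\phi(X)$, with law $\nu$, in a separable metric space $\mathcal Y$. To compute the conditional distributions $P_y$, Lee [Lee20] proposes to minimize

$$\mathcal L(Q)=W\Big(P,\int Q_y\,\nu(dy)\Big)+\lambda\iint d(\phi(x),y)\,Q_y(dx)\,\nu(dy)\tag{1.1}$$

over families $\{Q_y\}$ of prescribed regularity, for instance those that are $L$-Lipschitz for the Wasserstein distance $W$. What does this procedure return? If we let $L$ grow, do the minimizers approach $\{P_y\}$? Does the answer depend on the regularity of $P_y$, or on something else?

These questions arise even in simple models, because no finite $L$ need be large enough. If $X$ is uniform on $[-1,1]^2$ and $\phi(x)=x_1x_2$, then $W(P_y,\delta_0)$ is of order $1/\log(1/|y|)$ near $y=0$, so the disintegration is not even Hölder.

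One is tempted to expect convergence, for two reasons:

(1) the least loss should tend to zero as $L\to\infty$;

(2) by [Lee20, Theorem 3.6], under suitable assumptions on the model, a regular family with sufficiently small loss is close to the disintegration.

However, "sufficiently small" depends on $L$. In Euclidean space, blurring $P_y$ until it is $L$-Lipschitz gives loss $O(1/L)$. On the other hand, let $X=(Y,B)$, where $Y$ is uniform on $[0,1]$ and $B$ is an independent fair coin. The family that keeps $y$ and returns $B=1$ with probability $(1+\sin Ly)/2$ is $L$-Lipschitz for $L\ge2$. Its loss is also $O(1/L)$, yet its error does not tend to zero. So the obvious estimates cannot tell good families from bad ones. We will see that the geometry of $\mathcal Y$ decides the matter.

The paper is organized as follows. The second section defines near-minimizers, which are optimal up to a constant factor, and the separation modulus of $\mathcal Y$. The third shows that near-minimizers converge whenever $\phi$ is Lipschitz and this modulus is finite, with no assumption on $P_y$ or $\nu$. The fourth proves the converse for compact connected $\mathcal Y$. The fifth constructs models in which every family of near-minimizers fails, including the exact minimizers. One has a linear $\phi$ in infinite dimensions, and the other has a barely non-Lipschitz, real-valued $\phi$. The last two sections discuss earlier work and some consequences.

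## 2. LIPSCHITZ MINIMIZERS

A *model* consists of spaces $\mathcal X,\mathcal Y$ as above, a continuous map $\phi:\mathcal X\to\mathcal Y$ and a Borel probability measure $P$ on $\mathcal X$. It is *Lipschitz* if $\phi$ is, and *compact* if both spaces are. We write $D>0$ for the diameter of $\mathcal X$ and fix $\lambda>0$.

A *kernel* is a measurable family $Q=\{Q_y\}_{y\in\mathcal Y}$ of probability measures on $\mathcal X$. Put $Q_yf=\int f\,dQ_y$ and $\bar Q=\int Q_y\,\nu(dy)$. The disintegration $\{P_y\}$ is the almost everywhere unique kernel with zero loss [CP97]. By Kantorovich duality, $W(\mu,\mu')=\|\mu-\mu'\|$, where $\|\cdot\|$ is the supremum of the integrals of 1-Lipschitz functions. Lipschitz constants of kernels refer to $W$.

**Definition 2.1.** Let

$$\ell(L)=\inf\{\mathcal L(Q):\operatorname{Lip}Q\le L\},\qquad \mathcal E(Q)=\int W(P_y,Q_y)\,\nu(dy).$$

Kernels $(Q^L)_{L\ge1}$ are *near-minimizers* if $\operatorname{Lip}Q^L\le L$ and $\mathcal L(Q^L)\le K\ell(L)$ for some $K$ independent of $L$. They are *exact minimizers* if $K=1$, and *consistent* if $\mathcal E(Q^L)\to0$ as $L\to\infty$.

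**Definition 2.2.** A *partition of unity* is a map $\theta=(\theta_i):\mathcal Y\to\ell_1$ with $\theta_i\ge0$ and $\sum_i\theta_i=1$. It has *mesh $r$* if each set $\{\theta_i>0\}$ has diameter at most $r$. The *separation modulus* $\sigma(\mathcal Y)\in[0,\infty]$ is the infimum of those $\sigma$ such that, for every $r>0$, some partition of unity of mesh $r$ is $(\sigma/r)$-Lipschitz.

**Definition 2.3.** A *coin* is a 1-Lipschitz function $b:\mathcal X\to[0,1]$ such that $b(X)$ is uniform on $\{0,1\}$ and independent of $Y$. A family of kernels *collapses* if $\int\min(Q_yb,\,1-Q_yb)\,\nu(dy)\to0$ along it.

A few remarks on these definitions.

- In a compact model, exact minimizers exist by the Arzelà–Ascoli theorem.
- Doubling spaces, and in particular subsets of finite-dimensional normed spaces, have $\sigma(\mathcal Y)<\infty$. Take a maximal $r/4$-separated set $\{z_i\}$ and the bumps $(1-2d(z_i,\cdot)/r)_+$. They have bounded overlap and sum at least $1/2$. Now normalize, using that $v\mapsto v/\|v\|_1$ is 4-Lipschitz on $\{\|v\|_1\ge1/2\}$. On any compact space, the same construction gives finite continuous partitions of unity of every mesh.
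- For a coin $b$ and any kernel $Q$,
$$\mathcal E(Q)\ge\int|Q_yb-\tfrac12|\,\nu(dy),\qquad \Big|\int Q_yb\,\nu(dy)-\tfrac12\Big|\le\mathcal L(Q).\tag{2.1}$$
In particular, a collapsing family has $\liminf\mathcal E\ge1/2$.

## 3. A CONSISTENCY THEOREM

The theorem of this section rests on three lemmas.

**Lemma 3.1.** *Let $\theta$ be a $\Lambda$-Lipschitz partition of unity. Let $Q^i$ be $L$-Lipschitz kernels whose values all lie within distance $R$ of one probability measure $\mu$. Then $Q=\sum_i\theta_iQ^i$ is $(L+R\Lambda)$-Lipschitz. One can always take $R=D$.*

*proof of lemma 3.1.* Apply the triangle inequality to

$$Q_y-Q_{y'}=\sum_i\theta_i(y)(Q^i_y-Q^i_{y'})+\sum_i(\theta_i(y)-\theta_i(y'))(Q^i_{y'}-\mu).\qquad\square$$

**Lemma 3.2.** *In a Lipschitz model, suppose that $L_k\ge1$, $\operatorname{Lip}Q^k\le L_k$ and $L_k\mathcal L(Q^k)\to0$. Then $\mathcal E(Q^k)\to0$.*

*proof of lemma 3.2.* Fix a 1-Lipschitz $f:\mathcal X\to[-1,1]$, and put $p(y)=P_yf$ and $q_k(y)=Q^k_yf$. For a Lipschitz $h:\mathcal Y\to[-1,1]$,

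$$\int(q_k-p)h\,d\nu=\iint f(x)\big(h(y)-h(\phi(x))\big)Q^k_y(dx)\,\nu(dy)+\int f\cdot(h\circ\phi)\,d(\bar Q^k-P).\tag{3.1}$$

The right side has absolute value at most $C(1+\operatorname{Lip}h)\mathcal L(Q^k)$, where $C$ depends only on $\lambda$ and $\operatorname{Lip}\phi$.

Bounded Lipschitz functions are dense in $L^2(\nu)$, so $q_k\to p$ weakly, and in particular $\int(q_k-p)p\,d\nu\to0$. Since $q_k$ is $L_k$-Lipschitz, we may also take $h=q_k$, which gives $\int(q_k-p)q_k\,d\nu\to0$. Subtracting, we get $q_k\to p$ in $L^2(\nu)$.

Apply this to a countable family $(f_i)$ of such functions that determines weak convergence on $\mathcal X$. Every subsequence then has a further subsequence along which $Q^k_y\to P_y$ weakly for almost every $y$. Since $W\le D$ and $W$ metrizes weak convergence, dominated convergence finishes the proof. $\square$

The next lemma improves the bound $O(1/L)$ of the introduction. The difficulty is that $P_y$ is regular only on average, while the Lipschitz bound must hold everywhere and the marginal must remain close to $P$.

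**Lemma 3.3.** *If $\sigma(\mathcal Y)<\infty$, then $L\,\ell(L)\to0$ as $L\to\infty$.*

*proof of lemma 3.3.* Fix $\sigma>\sigma(\mathcal Y)$, $\rho>0$ and $t\in(0,1)$. Let $\theta$ and $\vartheta$ be partitions of unity of meshes $\rho$ and $t\rho$, with Lipschitz constants at most $\sigma/\rho$ and $\sigma/(t\rho)$. Put $w_i=\int\theta_i\,d\nu$. When $w_i>0$, put

$$\nu_i=\theta_i\nu/w_i,\qquad \mu_i=\int P_y\,\nu_i(dy),\qquad \eta_i=\int W(P_y,\mu_i)\,\nu_i(dy).$$

First we claim that $\eta(\rho):=\sum_iw_i\eta_i$ tends to zero with $\rho$. By convexity, $\eta(\rho)\le\int W(P_y,P_{y'})\,d\kappa$, where $\kappa=\sum_iw_i\,\nu_i\otimes\nu_i$. Both marginals of $\kappa$ equal $\nu$, and $d(y,y')\le\rho$ holds $\kappa$-almost surely. As $\nu$ is tight, Lusin's theorem gives compact sets $G$ of measure arbitrarily close to 1 on which $y\mapsto P_y$ is uniformly continuous. Then $\limsup_{\rho\to0}\eta(\rho)\le2D\,\nu(\mathcal Y\setminus G)$, which proves the claim.

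Now fix $i$ with $w_i>0$. Put $w_{ij}=\int\vartheta_j\,d\nu_i$ and $\mu_{ij}=w_{ij}^{-1}\int\vartheta_j(y)P_y\,\nu_i(dy)$, with $\mu_{ij}=\mu_i$ if $w_{ij}=0$. Call $j$ *good* if $W(\mu_{ij},\mu_i)\le tD$, and *bad* otherwise. By convexity and Markov's inequality,

$$\beta_i:=\sum_{j\text{ bad}}w_{ij}\le\frac{\eta_i}{tD}.$$

For bad $j$ let $\mu'_{ij}=\mu_i$. For good $j$ let

$$\mu'_{ij}=\mu_i+\sum_{j'\text{ good}}w_{ij'}(\mu_{ij}-\mu_{ij'})=(1-\beta_i)\mu_{ij}+\sum_{j'\text{ bad}}w_{ij'}\mu_{ij'}.\tag{3.2}$$

The second expression shows that this is a probability measure. The kernel $Q^i=\sum_j\vartheta_j\mu'_{ij}$ has three properties.

(1) By the first expression in (3.2), $W(\mu'_{ij},\mu_i)\le2tD$ for every $j$. So $\operatorname{Lip}Q^i\le2\sigma D/\rho$ by lemma 3.1.

(2) By antisymmetry in $(j,j')$, we have $\int Q^i_y\,\nu_i(dy)=\sum_jw_{ij}\mu'_{ij}=\mu_i$.

(3) Draw $y\sim\nu_i$, then $j$ with probability $\vartheta_j(y)$, then $x\sim\mu'_{ij}$. Almost surely $y$ and $\phi(x)$ lie in $\{\theta_i>0\}$, so $d(\phi(x),y)\le\rho$. With probability $(1-\beta_i)^2$, the index $j$ is good and $x$ comes from the component $\mu_{ij}$, and then $d(\phi(x),y)\le t\rho$. Hence $\mathbb E\,d(\phi(x),y)\le(t+2\beta_i)\rho$.

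Set $Q^i\equiv P$ when $w_i=0$, and let $Q=\sum_i\theta_iQ^i$. Then $\operatorname{Lip}Q\le3\sigma D/\rho$ by lemma 3.1, and $\bar Q=\sum_iw_i\mu_i=P$. Therefore

$$\ell(3\sigma D/\rho)\le\lambda\rho\Big(t+\frac{2\eta(\rho)}{tD}\Big).$$

Letting $\rho\to0$ gives $\limsup_{L\to\infty}L\,\ell(L)\le3\sigma D\lambda t$, and $t$ was arbitrary. $\square$

**Theorem 3.4.** *In every Lipschitz model with $\sigma(\mathcal Y)<\infty$, all near-minimizers are consistent.*

*proof of theorem 3.4.* Lemma 3.3 gives $L\,\mathcal L(Q^L)\le KL\,\ell(L)\to0$. Apply lemma 3.2 along any sequence $L_k\to\infty$. $\square$

Two comments on the hypotheses.

- None of the three conditions on $P_y$ and $\nu$ in [Lee20, Theorem 3.6] is needed.
- The same proof allows an additional optimization error of $o(1/L)$. By the coin example in the introduction, it cannot allow $O(1/L)$.

## 4. NECESSITY OF THE SEPARATION CONDITION

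We first prove a converse to lemma 3.3.

**Lemma 4.1.** *Let $\mathcal Y$ be compact with $\sigma(\mathcal Y)=\infty$, and let $\nu_0$ be a probability measure on it. There is a compact Lipschitz model with observation space $\mathcal Y$ in which $\nu\ge\nu_0/2$ and $\limsup_{L\to\infty}L\,\ell(L)=\infty$.*

*proof of lemma 4.1.* For each $k\ge1$, choose $r_k$ such that no partition of unity of mesh $r_k$ is $4(8^k+2)/r_k$-Lipschitz. Necessarily $r_k<\operatorname{diam}\mathcal Y$. Take a finite continuous partition of unity $\theta^k$ of mesh $r_k/8$, and points $z_i$ with $\theta_i^k(z_i)>0$.

Let $\mathcal C$ be the convex set of all $8^k/r_k$-Lipschitz partitions of unity with the same index set, of any mesh. For $\vartheta\in\mathcal C$, put

$$c_\vartheta(y)=\sum_i\vartheta_i(y)\,d(z_i,y).$$

Suppose that $c_\vartheta<r_k/4$ everywhere. Then the functions $\vartheta_i\cdot(1-2d(z_i,\cdot)/r_k)_+$ have sum at least $1/2$ and form an $(8^k+2)/r_k$-Lipschitz map into $\ell_1$. Normalizing them contradicts the choice of $r_k$.

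So the convex set $\{c_\vartheta\}\subseteq C(\mathcal Y)$ misses the open convex set $\{c:c<r_k/4\}$. By the Hahn–Banach theorem, there is a probability measure $\nu_k$ with

$$\int c_\vartheta\,d\nu_k\ge r_k/4\quad\text{for all }\vartheta\in\mathcal C.\tag{4.1}$$

Let $\mathcal X$ be the set $\mathcal Y$ with the metric $d(x,x')+\sum_{k\ge1}2^{-k}\|\theta^k(x)-\theta^k(x')\|_1$, which induces the same topology. Let $\phi$ be the identity, and let $P=\sum_{k\ge0}2^{-k-1}\nu_k$.

Put $L_k=4^k/r_k$, which tends to infinity. If $\operatorname{Lip}Q\le L_k$, then $\vartheta(y)=\int\theta^k\,dQ_y$ belongs to $\mathcal C$, and

$$c_\vartheta(y)\le r_k/8+\int d(\phi(x),y)\,Q_y(dx).$$

By (4.1), $\mathcal L(Q)\ge\lambda2^{-k-1}r_k/8$. Thus $L_k\,\ell(L_k)\ge\lambda2^{k-4}$. $\square$

**Theorem 4.2.** *For a compact connected metric space $\mathcal Y$, the following are equivalent.*

1. *$\sigma(\mathcal Y)<\infty$.*
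2. *In every Lipschitz model with observation space $\mathcal Y$, all near-minimizers are consistent.*

*If these conditions fail, some compact Lipschitz model has inconsistent near-minimizers with $\mathcal L(Q^L)=(1+o(1))\,\ell(L)$.*

*proof of theorem 4.2.* By theorem 3.4, it suffices to prove the last sentence when $\sigma(\mathcal Y)=\infty$.

Put $\rho_n=8^{-n}\operatorname{diam}\mathcal Y$. Starting from a closed ball of radius $\rho_0$, give each ball $\bar B(y,\rho_{n-1})$ two children, $\bar B(y,\rho_n)$ and $\bar B(y',\rho_n)$, where $d(y,y')=4\rho_n$. Such a $y'$ exists by connectedness. The open balls of radius $2\rho_n$ about the centres of generation $n$ are disjoint and lie in the respective parents. Let $\nu_0$ give mass $2^{-n}$ to each ball of generation $n$.

Take the model of lemma 4.1 and adjoin a coin. That is, replace $\mathcal X$ by $\mathcal X\times\{0,1\}$ with the sum metric, and $P$ by $P\otimes\gamma$, where $\gamma=(\delta_0+\delta_1)/2$. This leaves $\ell$ unchanged, because neither tensoring with $\gamma$ nor forgetting the coin increases the loss or the Lipschitz constant.

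Fix $t>1$. Since $\ell$ is nonincreasing, the sequence $t^j\ell(t^j)$ is unbounded. Considering its record values, we find $L$ such that

$$\ell(L)\le t\,\ell(tL),\tag{4.2}$$

with $L$ and $L\,\ell(tL)$ as large as we wish. Let $Q^0$ be an exact minimizer at $L$ in the model without the coin. Let $n\ge1$ be the largest integer with $\rho_n\ge4D/((t-1)L)$.

About each centre $z$ of generation $n$, take the bump $\min(1,(2-d(z,\cdot)/\rho_n)_+)$. Denote the bumps of the $i$-th pair of siblings by $\psi_{i0}$ and $\psi_{i1}$. Scale down the one with the larger $\nu$-integral, so that both have the same integral $w_i\ge2^{-n-1}$. Together with $\psi_*=1-\sum_i(\psi_{i0}+\psi_{i1})$, they form a $4/\rho_n$-Lipschitz partition of unity. Define

$$\mu_i=\frac1{2w_i}\int(\psi_{i0}+\psi_{i1})(y)\,Q^0_y\,\nu(dy),\qquad Q_y=\psi_*(y)\,Q^0_y\otimes\gamma+\sum_i\sum_{c=0}^1\psi_{ic}(y)\,\mu_i\otimes\delta_c.$$

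By lemma 3.1, $\operatorname{Lip}Q\le L+4D/\rho_n\le tL$. We have $\bar Q=\bar Q^0\otimes\gamma$, and the bumps of each pair live on a set of diameter at most $8\rho_n$. With (4.2), this gives

$$\mathcal L(Q)\le\ell(L)+8\lambda\rho_n\le t\,\ell(tL)+\frac{256\lambda D}{(t-1)L}\le(2t-1)\,\ell(tL),$$

once $L\,\ell(tL)$ is large enough. On the other hand, (2.1) gives $\mathcal E(Q)\ge\sum_iw_i\ge1/4$.

Do this for a sequence $t\downarrow1$ with $L\to\infty$, and use exact minimizers for all other Lipschitz bounds. $\square$

The bad kernels in this proof are only asymptotically optimal. We do not characterize the general metric spaces on which exact minimizers are always consistent. The next section settles that question for Banach spaces.

## 5. COLLAPSE OF ALL MINIMIZERS

In the models below, heads are hard to generate in a Lipschitz way at some observations and easy at others nearby. The loss then favours returning heads exactly where they are easy. We prepare three short lemmas.

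**Lemma 5.1.** *Let $\iota$ be a $\nu$-preserving involution of a Borel set $A\subseteq\mathcal Y$ with $d(y,\iota y)\le\epsilon$. Let $u:A\to\{\pm1\}$ be measurable with $u\circ\iota=-u$. Then for every Lipschitz function $f$ and every Lipschitz kernel $Q$,*

$$\int_Au(y)\,Q_yf\,\nu(dy)\le\tfrac12\,\epsilon\operatorname{Lip}f\,\operatorname{Lip}Q.$$

*proof of lemma 5.1.* The integral equals $\frac12\int_Au(y)(Q_yf-Q_{\iota y}f)\,\nu(dy)$. $\square$

**Lemma 5.2.** *Let $b$ be a coin. If $\mathcal L(Q^k)\to0$, $\nu(A_k)\to1/2$ and $\int_{A_k}Q^k_yb\,\nu(dy)\to0$, then $(Q^k)$ collapses.*

*proof of lemma 5.2.* By (2.1), the integral of $1-Q^k_yb$ over $\mathcal Y\setminus A_k$ also tends to zero. $\square$

**Lemma 5.3.** *Let $E$ be an infinite-dimensional Banach space, and let $F_1,F_2,\dots$ be finite-dimensional Euclidean spaces. There are linear maps $T_j:F_j\to E$ such that, whenever $\sum_j|v_j|<\infty$,*

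$$\tfrac18\sup_j|v_j|\le\Big\|\sum_jT_jv_j\Big\|\le\sum_j|v_j|.\tag{5.1}$$

*proof of lemma 5.3.* We use two classical facts. By Dvoretzky's theorem [Dvo61], every infinite-dimensional Banach space admits a linear map $T_j$ from $F_j$ with $|v|/2\le\|T_jv\|\le|v|$. By Mazur's argument [LT77, proof of Lemma 1.a.6], for each finite-dimensional $F\subseteq E$ and each $c>1$ there is a closed subspace $G$ of finite codimension with $\|x\|\le c\|x+x'\|$ for $x\in F$ and $x'\in G$.

Choose each $T_j$ with values in such a $G$ for the span of the earlier ranges, using constants $c_j$ whose product is at most 2. Every partial sum then has norm at most twice that of the full sum, and (5.1) follows. $\square$

**Theorem 5.4.** *Let $E$ be an infinite-dimensional Banach space.*

1. *For every $\alpha\in(0,1)$, there is a compact Lipschitz model with a coin, with $\mathcal Y\subseteq E$ and with $y\mapsto P_y$ Hölder of exponent $\alpha$, in which every family of near-minimizers collapses as $L\to\infty$.*
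2. *If $E$ is a Hilbert space, the same collapse occurs in a model where $\mathcal X$ and $\mathcal Y\subseteq E$ are compact convex subsets of Hilbert spaces, $\phi$ is an orthogonal projection, and $y\mapsto P_y$ is $1/5$-Hölder on the support of $\nu$.*

*proof of theorem 5.4.* Fix $M\ge5/2$ with $2M$ an integer. For $j\ge1$, put

$$\epsilon_j=2^{-Mj},\qquad n_j=2^{(2M-1)j},\qquad U_j=\{\pm1\}^{n_j},$$

so that $\epsilon_j\sqrt{n_j}=2^{-j/2}$. Let $H$ be a Hilbert space with orthonormal basis $(e_u)$ indexed by the disjoint union of the $U_j$. For $a\in\{0,1\}$ and $u\in U_j$, define

$$\xi_j(a,u)=(\epsilon_ju,\ 2^{-j}a,\ 2^j\epsilon_j\,a\,e_u)\in F_j:=\mathbb R^{n_j}\oplus\mathbb R\oplus\operatorname{span}\{e_u:u\in U_j\}.$$

Note that $|\xi_j|\le3\cdot2^{-j/2}$. With $T_j$ from lemma 5.3, let $\mathcal Y$ be the compact set of all sums $y=\sum_jT_j\xi_j(a_j,u_j)$. By (5.1), $y$ determines its *digits* $a_j,u_j$. Let $\nu$ make all digits independent, with $u_j$ uniform and $\nu(a_j=0)=1/j$. Then

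$$\nu(a_j=1\text{ for all }k<j\le k')=k/k'.\tag{5.2}$$

For $c\in\{0,1\}$, put

$$g(y)=\sum_j4^j\epsilon_j\,e_{u_j},\qquad x(y,c)=(y,\ c\,g(y),\ c)\in E\oplus_2H\oplus_2\mathbb R.$$

Let $\mathcal X$ be the set of these points. Let $\phi$ be the first coordinate and $b$ the last. Let $P$ be the law of $x(y,c)$ for $y\sim\nu$ and an independent fair $c$. Then $b$ is a coin, and $P_y=\frac12(\delta_{x(y,0)}+\delta_{x(y,1)})$. Below, constants $C$ do not depend on $j$, $k$ or $L$.

If $j$ is the first index with $u_j\ne u_j'$, then $\|y-y'\|\ge\epsilon_j/4$ and $\|g(y)-g(y')\|\le C4^j\epsilon_j=C\epsilon_j^{1-2/M}$. So $P_y$ is Hölder of exponent $1-2/M$, which exceeds $\alpha$ for large $M$.

(1) *An upper bound for $\ell$.* Fix $k\ge1$. Let $\zeta=(\zeta_j)_{k<j\le2k}$ be an independent copy of $(a_j)_{k<j\le2k}$. Given $y$, form $\tilde y$ by replacing $a_j$ with $\zeta_j$ for $k<j\le2k$, and setting all digits with $j>2k$ to fixed values. Define

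$$c(y)=\prod_{k<j\le2k}a_j,\qquad G_\zeta(y)=x(\tilde y,c(y)),$$

and let $S_y$ be the law of $G_\zeta(y)$.

By (5.2), $c(y)$ is fair under $\nu$, and it is independent of $\tilde y$. Redrawing the fixed digits at random therefore gives the output the law $P$, and this moves it by at most $C2^{-k}$. Also $\|\tilde y-y\|\le C2^{-k}$. Hence $\mathcal L(S)\le C2^{-k}$.

We claim that each $G_\zeta$ is $C4^k$-Lipschitz. Take $y,y'$, and put $\Delta=\|y-y'\|$ and $\Delta_j=|\xi_j(a_j,u_j)-\xi_j(a_j',u_j')|\le8\Delta$. If $a_j\ne a_j'$ for some $j\le2k$, then $8\Delta\ge4^{-k}$, and the claim holds because $\mathcal X$ is bounded.

Otherwise $c(y)=c(y')$, and only the indices $j\le2k$ with $u_j\ne u_j'$ contribute. For these, $\Delta_j\ge2\epsilon_j$.

- The contribution to $\|\tilde y-\tilde y'\|$ is at most $\Delta_j+\sqrt2\,2^j\epsilon_j\le(1+2^j)\Delta_j$.
- The contribution to the $H$-coordinate is zero if $c(y)=0$, and $\sqrt2\,4^j\epsilon_j$ if $c(y)=1$. For $j\le k$ the latter is at most $4^j\Delta_j$. For $k<j\le2k$ it is at most $2^j\Delta_j$, because $c(y)=1$ forces $a_j=a_j'=1$ and so $\Delta_j\ge\sqrt2\,2^j\epsilon_j$.

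Summing over $j$ proves the claim. Thus $\operatorname{Lip}S\le C4^k$, and for all large $L$,

$$\ell(L)\le CL^{-1/2}.\tag{5.3}$$

(2) *Heads are rare where $a_j=0$.* Let $\operatorname{Lip}Q\le L$ and fix $j$. For $i\le n_j$, put $f_i(x(y,c))=c\,u_{j,i}(y)$, where $u_{j,i}$ is the $i$-th coordinate of $u_j$. Looking at the last two coordinates of $x$, we see that $\operatorname{Lip}f_i\le2/(4^j\epsilon_j)$. On $\{a_j=0\}$, flipping $u_{j,i}$ moves $y$ by at most $2\epsilon_j$. Lemma 5.1 gives

$$\int_{\{a_j=0\}}u_{j,i}(y)\,Q_yf_i\,\nu(dy)\le2L4^{-j}.\tag{5.4}$$

Suppose that $u_j(y)$ and $u_j(\phi(x))$ differ in a fraction $\tau$ of their coordinates. By (5.1), $\tau\le\sqrt\tau\le4\cdot2^{j/2}\|\phi(x)-y\|$. Hence

$$\frac1{n_j}\sum_iu_{j,i}(y)f_i(x)\ge b(x)-8\cdot2^{j/2}\|\phi(x)-y\|,\tag{5.5}$$

since the left side equals $b(x)(1-2\tau)$. Averaging (5.4) over $i$, we obtain

$$\int_{\{a_j=0\}}Q_yb\,\nu(dy)\le2L4^{-j}+C2^{j/2}\mathcal L(Q).\tag{5.6}$$

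(3) *Collapse.* Let $Q^L$ be near-minimizers. Put $k=\lfloor\log_4L\rfloor$ and $h=\lfloor\sqrt k\rfloor$. By (5.3), $\mathcal L(Q^L)\le C2^{-k}$. Let $A_L$ be the event that $a_j=0$ for some $j$ with $k+h<j\le2k-h$. By (5.6) and (5.2),

$$\int_{A_L}Q^L_yb\,\nu(dy)\le C\sum_{k+h<j\le2k-h}(4^{k-j}+2^{j/2-k})\le C2^{-h/2},\qquad \nu(A_L)=1-\frac{k+h}{2k-h}\to\frac12.$$

Lemma 5.2 proves the first assertion.

(4) *The convex model.* Let $E$ be a Hilbert space and take $M=5/2$. Keep $P$, and replace $\mathcal X,\mathcal Y$ by their closed convex hulls $\mathcal X',\mathcal Y'$, which are compact.

By Kirszbraun's theorem [BL00], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Extend each of the finitely many maps $G_\zeta$, and compose with the nearest-point projection onto $\mathcal X'$. This shows that (5.3) still holds.

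Extend each $f_i$ to $\mathcal X'$ with the same Lipschitz bound, which is now $2\cdot2^{j/2}$. Then (5.4) is unchanged. Both sides of (5.5) are $C2^{j/2}$-Lipschitz in $x$, so (5.5) holds for $x\in\mathcal X'$ up to an error $C2^{j/2}\operatorname{dist}(x,\mathcal X)$. Since $\int\operatorname{dist}(x,\mathcal X)\,\bar Q(dx)\le W(P,\bar Q)$, we recover (5.6), and step (3) applies. $\square$

In [Lee20], the map $\phi$ is only assumed uniformly continuous. The next theorem shows that theorem 3.4 needs the Lipschitz assumption even on the line.

**Theorem 5.5.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There are a compact model with a coin and a sequence $L_k\to\infty$ with the following properties.*

1. *$\mathcal X\subseteq\mathbb R^3$, $\mathcal Y\subseteq\mathbb R$, $|\phi(x)-\phi(x')|\le\omega(|x-x'|)$, and $y\mapsto P_y$ is continuous.*
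2. *Every family of near-minimizers collapses along $(L_k)$.*

*proof of theorem 5.5.* Choose $s_k>0$ recursively, so small that $\epsilon_k=2^ks_k$ and $\delta_k=16^ks_k$ satisfy

$$3\delta_k\le\omega(s_k/2),\qquad \delta_{k+1}\le s_k/8.$$

Let $c$ and $a_k,u_k$ $(k\ge1)$ be independent and uniform on $\{0,1\}$. Put

$$y=\sum_k\big((1-a_k)\epsilon_ku_k+a_k\delta_k(1+u_k)\big),\qquad x=\Big(\sum_ks_k(2a_k+u_k),\ c\sum_k4^{-k}u_k,\ c\Big).$$

Let $\mathcal X,\mathcal Y$ be the sets of possible values, let $P$ be the law of $x$, and set $\phi(x)=y$ and $b(x)=c$.

In the series for $y$ and for the first coordinate of $x$, the terms beyond the $k$-th add up to at most $s_k/2$. So if two digit sequences first differ at index $k$, then

$$|x-x'|\ge s_k/2,\qquad \epsilon_k/2\le|y-y'|\le3\delta_k.\tag{5.7}$$

Moreover, $|y-y'|\ge\delta_k/2$ unless $a_k=a_k'=0$. It follows that $\phi$ is well defined, that $y$ determines the digits continuously, and that the first property holds.

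Define a kernel $S$ by keeping the digits up to index $k$, redrawing the later ones, and setting $c=a_k$. This moves $y$ by at most $s_k$. If we afterwards redraw $a_k$ and keep $c$, the output moves by at most $2s_k$ and has law $P$. So $\mathcal L(S)\le(2+\lambda)s_k$.

If $S_y\ne S_{y'}$, the digits differ at some index at most $k$. Then either $|y-y'|\ge\delta_k/2$, or they first differ at $k$ and $a_k=a_k'=0$. In the latter case $c=0$, so $W(S_y,S_{y'})\le s_k\le|y-y'|$. Thus, for large $k$, the kernel $S$ is Lipschitz with constant $L_k=2D/\delta_k$, and $\ell(L_k)\le(2+\lambda)s_k$.

Now let $Q$ be a near-minimizer at $L_k$. The function $f(x)=c\,(2u_k-1)$ is $3\cdot4^k$-Lipschitz. By (5.7),

$$(2u_k(y)-1)f(x)\ge b(x)-4|\phi(x)-y|/\epsilon_k.$$

On $\{a_k=0\}$, flipping $u_k$ moves $y$ by $\epsilon_k$. Lemma 5.1 gives

$$\int_{\{a_k=0\}}Q_yb\,\nu(dy)\le\tfrac32\,4^k\epsilon_kL_k+\frac{4\mathcal L(Q)}{\lambda\epsilon_k}=O(2^{-k}),$$

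and lemma 5.2 completes the proof. $\square$

Some consequences of these two theorems:

- For a Banach space $E$, exact minimizers are consistent in all compact Lipschitz models with $\mathcal Y\subseteq E$ if and only if $\dim E<\infty$.
- The failure is not a lack of approximation power. A continuous disintegration on a compact space is a uniform limit of Lipschitz kernels. The loss prefers other kernels to these.
- There is no conflict with [Lee20, Theorem 3.6], which fixes the regularity of $Q$ before choosing the tolerance for the loss.

## 6. Related works

The loss (1.1) and its first stability theorem are due to Lee [Lee20]. It is well known that the Wasserstein distance between joint laws does not control the conditional laws [CHW23]. A recent error analysis of triangular transport also recommends training on the conditional error [MHST26].

Under equicontinuity the joint distance does control the conditional one. This follows from Eder's compactness theorem [Ede19], and quantitative versions in Euclidean space are given in [BLPW24] and [AHP25]. Lemma 3.2 is a qualitative form of such estimates in general spaces, and the quantity $\eta(\rho)$ in lemma 3.3 is modelled on Eder's modulus. These results compare two given laws. They do not say whether the best $L$-Lipschitz kernel meets the required tolerance. Estimation with Lipschitz networks is studied in [BCJ24], where the true kernel is assumed Lipschitz. To our knowledge, lemma 3.3 and the four theorems above are new.

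Definition 2.2 is a version, for partitions of unity, of the separation modulus in the theory of random metric partitions [Nao24]. Its growth with Euclidean dimension goes back to [CCG+98]. Gluing along such partitions, as in lemma 3.1, is the method of [LN05].

The dichotomy resembles the one for nearest-neighbour rules, which are universally consistent in Euclidean space [Sto77] but not in infinite dimensions [CG06]. There, continuity of the regression function restores consistency. Here, by theorem 5.4, no Hölder exponent below 1 does.

## 7. Potential applications

*Conditional Wasserstein GANs.* In a Lipschitz model, $\mathcal L(Q)$ is within constant factors of the Wasserstein distance between the joint laws $P_y(dx)\nu(dy)$ and $Q_y(dx)\nu(dy)$. One inequality is the triangle inequality through the law of $(x,\phi(x))$ with $x\sim\bar Q$. The other follows by testing with functions of $x$ and with $d(\phi(x),y)$. The two losses therefore have the same near-minimizers. So theorem 3.4, the equivalence in theorem 4.2, and theorem 5.4 apply to the joint loss as well.

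*Samples.* In a Lipschitz model, replacing $P$ by an empirical measure $P_n$ changes the loss of an $L$-Lipschitz kernel by at most $CL\,W(P_n,P)$ for $L\ge1$. By lemmas 3.2 and 3.3, empirical minimizers are consistent if $\sigma(\mathcal Y)<\infty$, $L_n\to\infty$ and $L_n^2W(P_n,P)\to0$.

*Another regularizer.* The failures above come from combining the loss with the Lipschitz constraint, and the classical Tikhonov argument avoids them. With $(f_i)_{i\ge1}$ as in lemma 3.2, put

$$R(Q)=\sum_i2^{-i}\int(Q_yf_i)^2\,\nu(dy).$$

Let $Q^\varepsilon$ minimize $\mathcal L+\varepsilon R$ over all kernels, up to an error $\varepsilon^2$. Comparison with the disintegration gives $\mathcal L(Q^\varepsilon)\to0$ and $R(Q^\varepsilon)\le R(\{P_y\})+\varepsilon$. By (3.1), $(Q^\varepsilon_yf_i)_i$ converges weakly to $(P_yf_i)_i$ in the Hilbert space whose squared norm is $R$. The bound on $R$ makes this convergence strong, and the last paragraph of the proof of lemma 3.2 applies. Hence $\mathcal E(Q^\varepsilon)\to0$ as $\varepsilon\to0$, in every model.
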